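\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathrm{T}}
\newcommand{\Pred}{\mathrm{Pred}}

\title{A Short Convergence Proof for the Trust Region Method with\\ Regularized Barzilai-Borwein Step-Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Xu and An that their non-monotone trust region method satisfies $\liminf_{k\to\infty}\|g_k\|=0$. The usual analysis of the sequence of reference values is replaced by one use of the upper limit of the function values. The proof needs only a continuous gradient and a bounded level set, and it applies unchanged when the memory length is unbounded, provided old values are eventually discarded.

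\medskip
\noindent\textbf{Keywords:} trust region, Regularized Barzilai-Borwein method, non-monotone technique, convergence
\end{abstract}

\section{Introduction}

This paper concerns the global convergence of a method for the problem
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^n} f(x),
\end{equation}
where $f:\mathbb{R}^n\to\mathbb{R}$ has a continuous gradient. We write $g_k=\nabla f(x_k)$ and use the Euclidean norm. A trust region method computes a trial step $s_k$ from a model of $f$ on a ball of radius $\Delta_k$ about $x_k$. It accepts the step if $f$ falls by a fixed fraction of the amount that the model predicts \cite{Powell,CGT}. A non-monotone method measures this fall from a reference value, such as the one of Grippo et al.\ \cite{GLL},
\begin{equation}\label{reference}
F_k=\max\{f(x_j)\mid \max\{1,k-M\}\le j\le k\},
\end{equation}
where the integer $M\ge0$ is the memory length. This value is often written $f(x_{l(k)})$, with $l(k)$ a maximizing index.

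Deng et al.\ \cite{Deng} and Toint \cite{Toint} developed non-monotone trust region methods. Zhou et al.\ \cite{Zhou} used scalar model Hessians of Barzilai-Borwein (BB) type \cite{BB}. Xu and An \cite{XuAn} combined \eqref{reference} with the regularized BB (RBB) scalar of \cite{AnXu}. Their main result \cite[Theorem 3.1]{XuAn} is that $\liminf_{k\to\infty}\|g_k\|=0$ when $f$ is twice continuously differentiable and has bounded level sets. They reach it through five lemmas, and they carry out an asymptotic estimate of the reduction ratio twice, once for runs of rejected steps and once for the theorem.

Proofs of such results usually rest on a study of the sequence $\{F_k\}$. Following \cite{GLL}, one first shows that it is non-increasing and convergent, and then transfers this information to individual steps. Xu and An, like Kamandi and Amini \cite{KA}, do so with nested maximizing indices such as $l(l(k))$. Ahookhosh and Ghaderi \cite{AG} use the further fact that $f(x_k)$ and $F_k$ have the same limit. For line search methods, Dai \cite{Dai} and recently Jia and Wang \cite{JW} estimate the decrease of the maximum over blocks of iterations. A block estimate needs extra care here, because rejected steps occupy places in the memory and $F_k$ becomes constant during a long run of them.

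In this paper, we show that the study of $\{F_k\}$ can be omitted altogether. Let $\ell=\limsup_{k\to\infty} f(x_k)$. Late reference values can hardly exceed $\ell$. If the gradients stayed away from zero, every accepted step would land a fixed amount below its reference value, and so all late function values would lie a fixed amount below their own upper limit.

The ingredients are not new. The fixed amount comes from the classical lower bound on the radius \cite[Section 6.4]{CGT}, \cite[Section 4.2]{NW}, which we prove directly. Taking upper limits is a familiar device for recursions with delays, and upper limits of function values appear, alongside the convergence of $\{F_k\}$, in Qian and Pan \cite{QP} and in \cite{JW}. Our contribution is the observation that these two ingredients alone prove the theorem.

Section 2 recalls the algorithm, Section 3 contains the whole proof, and Section 4 concludes. The algorithm is unchanged, so we refer to \cite{XuAn} for numerical experiments.

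\section{Trust region method with RBB step-size}

Let $s$ and $y$ be the latest differences of iterates and of gradients. The scalar $\alpha_k^{RBB}$ of \cite{XuAn} switches between the BB quotient $s^{\T}y/s^{\T}s$ and the largest recent value of
\[
\frac{s^{\T}y+\tau_k\,y^{\T}y}{s^{\T}s+\tau_k\,s^{\T}y},
\qquad\text{where}\quad \tau_k=\Delta_k^{-1}\ \text{ or }\ \tau_k=e^{-\Delta_k},
\]
with a separate rule when $s^{\T}y\le0$. Its reciprocal is then confined to an interval $[t_{\min},t_{\max}]$ with $t_{\min}>0$. We use only the consequence
\begin{equation}\label{safeguard}
0<\alpha_k^{RBB}\le 1/t_{\min},
\end{equation}
and from now on we allow any scalars with this property.

The trial step minimizes $g_k^{\T}s+\frac12\alpha_k^{RBB}\|s\|^2$ over $\|s\|\le\Delta_k$. It is therefore the projection of $-g_k/\alpha_k^{RBB}$ onto that ball:
\begin{equation}\label{step}
s_k=-t_kg_k,\qquad t_k=\min\Big\{\frac{1}{\alpha_k^{RBB}},\ \frac{\Delta_k}{\|g_k\|}\Big\}.
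\end{equation}
The predicted reduction and the non-monotone ratio are
\begin{equation}\label{ratio}
\Pred_k=-g_k^{\T}s_k-\tfrac12\alpha_k^{RBB}\|s_k\|^2,
\qquad
\rho_k=\frac{F_k-f(x_k+s_k)}{\Pred_k}.
\end{equation}

\subsection{Update of the trust region radius $\Delta_k$}

Fix $0<\eta_1<1$ and $0<\alpha_4<\alpha_1<1$. Step $k$ is \emph{accepted} if $\rho_k\ge\eta_1$ and \emph{rejected} otherwise. The five-case rule of \cite{XuAn} multiplies the radius by $\alpha_4$ or $\alpha_1$ after a rejected step, and by one of three factors, each at least $1$, after an accepted step. We allow any rule with
\begin{equation}\label{radius}
\begin{cases}
\alpha_4\Delta_k\le\Delta_{k+1}\le\alpha_1\Delta_k & \text{if step $k$ is rejected},\\
\Delta_{k+1}\ge\Delta_k & \text{if step $k$ is accepted}.
\end{cases}
\end{equation}
Thus Algorithm \ref{alg} includes \cite[Algorithm 1]{XuAn} with either choice of $\tau_k$. Since the theorem concerns infinite runs, the iteration limit is removed and the stopping tolerance is zero.

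\begin{algorithm}[h!]
\caption{Trust region method of Xu and An.}\label{alg}
\begin{algorithmic}[1]
\Require $x_1\in\mathbb{R}^n$, $\Delta_1>0$, and the constants $M$, $t_{\min}$, $\eta_1$, $\alpha_4$, $\alpha_1$. Set $k=1$.
\While{$g_k\ne0$}
\State Take $\alpha_k^{RBB}$ satisfying \eqref{safeguard}, and form $s_k$ and $\rho_k$ from \eqref{step} and \eqref{ratio}.
\State Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
\State Take $\Delta_{k+1}$ satisfying \eqref{radius}, and increase $k$ by one.
\EndWhile
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

We work under the following assumption, which is implied by the hypotheses of \cite{XuAn}.

\begin{assumption}\label{ass}
The function $f$ is continuously differentiable on $\mathbb{R}^n$, and the set $L(x_1)=\{x\mid f(x)\le f(x_1)\}$ is bounded, hence compact.
\end{assumption}

\begin{lemma}\label{lem}
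At every iteration of Algorithm \ref{alg}, we have $x_k\in L(x_1)$ and
\begin{equation}\label{pred}
0<\tfrac12\|g_k\|\|s_k\|\le\Pred_k\le\|g_k\|\|s_k\|.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{step}, $\Pred_k=(1-\frac12\alpha_k^{RBB}t_k)\|g_k\|\|s_k\|$ and $0<\alpha_k^{RBB}t_k\le1$, which gives \eqref{pred}. Hence $f(x_{k+1})\le F_k\le\max_{j\le k}f(x_j)$ whether or not step $k$ is accepted, and no value exceeds $f(x_1)$.
\end{proof}

\begin{theorem}\label{thm}
Under Assumption \ref{ass}, every infinite run of Algorithm \ref{alg} satisfies
\[
\liminf_{k\to\infty}\|g_k\|=0.
\]
\end{theorem}

\begin{proof}
Suppose not. Since no $g_k$ vanishes, $\epsilon=\inf_k\|g_k\|>0$. The gradient is uniformly continuous on the compact set of points within distance $\Delta_1$ of $L(x_1)$. So there is $\delta$ with $0<\delta\le\min\{\Delta_1,t_{\min}\epsilon\}$ such that $\|\nabla f(x_k+s)-g_k\|\le(1-\eta_1)\epsilon$ for all $k$ and all $\|s\|\le\delta$. If $\Delta_k\le\delta$, the mean value theorem, \eqref{step} and \eqref{pred} give
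\[
f(x_k)-f(x_k+s_k)\ge\|g_k\|\|s_k\|-(1-\eta_1)\epsilon\|s_k\|\ge\eta_1\|g_k\|\|s_k\|\ge\eta_1\Pred_k,
\]
and step $k$ is accepted because $F_k\ge f(x_k)$.

Thus the radius can shrink only when it exceeds $\delta$, and \eqref{radius} gives $\Delta_k\ge\alpha_4\delta$ for all $k$. In particular, infinitely many steps are accepted, since otherwise $\Delta_k\to0$. Also $\|s_k\|\ge\min\{t_{\min}\epsilon,\Delta_k\}\ge\alpha_4\delta$ by \eqref{safeguard} and \eqref{step}. So by \eqref{pred}, every accepted step satisfies
\begin{equation}\label{drop}
f(x_{k+1})\le F_k-\eta_1\Pred_k\le F_k-2c,\qquad\text{where}\quad c=\tfrac14\eta_1\alpha_4\epsilon\delta>0.
\end{equation}

Let $\ell=\limsup_{k\to\infty}f(x_k)$, which is finite because $L(x_1)$ is compact. For all large $k$, every value in the maximum \eqref{reference} is at most $\ell+c$, so $F_k\le\ell+c$. By \eqref{drop}, every sufficiently late accepted step gives $f(x_{k+1})\le\ell-c$. Such steps exist, and rejected steps do not move the iterate. Hence $f(x_k)\le\ell-c$ for all large $k$, contrary to the definition of $\ell$.
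\end{proof}

\begin{remark}
An endless run of rejected steps would keep $g_k$ constant and nonzero. So the finiteness of such runs, which is proved separately in \cite[Lemma 3.3]{XuAn}, is a consequence of Theorem \ref{thm}. The theorem also shows that the stopping test $\|g_k\|\le\varepsilon\|g_1\|$ of \cite{XuAn} is met after finitely many iterations for every $\varepsilon>0$.
\end{remark}

\begin{remark}\label{memory}
The proofs use \eqref{reference} only through the bounds
\[
f(x_k)\le F_k\le\max_{p(k)\le j\le k}f(x_j),
\]
where $1\le p(k)\le k$, and $p(k)\to\infty$ whenever infinitely many steps are accepted. They therefore also cover the reading of \cite{XuAn} in which rejected steps form an inner loop and only accepted iterates are numbered and stored. They cover as well unbounded memory lengths $k-p(k)$, and sequences $\{F_k\}$ that are not monotone, for which the first step of the usual analysis fails. The condition $p(k)\to\infty$ is the one imposed on delays in totally asynchronous iterations \cite[Chapter 6]{BT}.
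\end{remark}

\section{Concluding remarks}

The convergence theorem of Xu and An follows from two facts. While the gradient stays away from zero, so does the radius. And the function values cannot eventually stay a fixed amount below their own upper limit. The proof needs no second-order expansion, no limit of the reduction ratio and no separate analysis of inner iterations. It uses neither the monotonicity nor the convergence of the reference values, and it involves no maximizing indices or blocks of iterations. The non-monotone rule is handled by the last paragraph of the proof, in which the value of $M$ plays no role.

\end{document}
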